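# How Much of the Gap Does the Group Dual Close?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher and Shapiro studied the dual of an integer program obtained by attaching Lagrange multipliers to Gomory's group relaxation. They reported that on average it closes a large part of the integrality gap. We determine the order of the fraction that can be guaranteed for arbitrary constraints and costs in two probabilistic models.

Let the program have $n$ variables, $n+m$ inequalities, a strictly feasible linear relaxation and bounded level sets. For each level, some basis and multipliers place the level set of the Lagrangian inside a $61\min(m,n)$-fold dilation of the level set of the linear relaxation.

Now suppose that all the inequalities are tight at the linear optimum. If the lattice is translated at random, this dual closes on average a fraction $\Omega(1/\min(m,n))$ of the gap, and that order is best possible. If instead the variables obey a random congruence modulo a large prime, a suitable dual closes a fraction $\Omega(1/\sqrt{\log(2+m/n)})$ with high probability, and the logarithm cannot be removed. In this second model the fraction is $1-o(1)$, for an optimal basis, when $m=o(n)$. Without multipliers the fraction can be arbitrarily small in both models, even for $m=1$.

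## 1. Introduction

This paper starts from an empirical observation about the group theoretic dual of an integer program (IP). To state it we need some notation. We write the IP as

$$v=\min\{cx : x\in P\cap\Lambda\},\qquad P=\{x\in R^n : s_j(x)\ge 0,\ j=1,\dots,n+m\}. \tag{1.1}$$

The slacks $s_j$ are affine functions, and $\Lambda$ is a translate of a lattice, ordinarily $Z^n$. A problem with $n$ non-negative integer variables and $m$ inequality rows has this form. Let $\ell$ be the value of the linear programming (LP) relaxation, and put

$$K_\tau=\{x\in P: cx\le\tau\}.$$

Throughout we assume that $m,n\ge1$ and $c\neq0$, that some point makes all slacks positive, and that the sets $K_\tau$ are bounded.

A *basis* is a set $B$ of $m$ indices such that the other $n$ slacks are affine coordinates on $R^n$. Its corner is $P_B=\{x: s_j(x)\ge0,\ j\notin B\}$. For $u\in R^B$, $u\ge0$, define

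$$L_B(u,x)=cx-\sum_{i\in B}u_is_i(x),\qquad L_B(u)=\inf_{x\in P_B\cap\Lambda}L_B(u,x),\qquad w_B=\sup_{u\ge0}L_B(u). \tag{1.2}$$

This is the dual problem of Shapiro [24] and Fisher and Shapiro [14]. With integer data, computing $L_B(u)$ is a shortest route problem on a finite abelian group. For an optimal LP basis, $L_B(0)$ is Gomory's bound [16]. Always $\ell\le w_B\le v$. The observation, made in section 2 of [14], is that for optimal bases the ratio

$$\frac{w_B-\ell}{v-\ell} \tag{1.3}$$

tends to be large in computations. The usefulness of the dual depends on this being so.

Gomory's theorem explains the observation when the LP optimum is far from degenerate, because the dropped constraints then play no part. The multipliers are needed in the opposite case. We call (1.1) *conical* if every slack vanishes at the origin, so that $\ell=0$. This is the problem that remains at a unique LP optimum when the constraints that are not tight there are remote, and $m$ is then the degree of degeneracy.

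Later work shows that enlarging the group eventually closes the gap (Bell and Shapiro [8]), and that intersecting corner polyhedra improves the bound (Bell and Fisher [7]). The strength of corner relaxations has been measured computationally [13] and analyzed for stable sets [11]. Other analyses compare families of cuts within one corner [3], [6], or bound $v-\ell$ for random constraint matrices [10]. We know of no earlier lower bound on the average of (1.3) that holds for arbitrary constraints at a degenerate vertex.

We prove three results.

First, for every problem (1.1) and every $\tau>\ell$, one can choose $B$ and $u$ so that the level set of the Lagrangian lies in a $61\min(m,n)$-fold dilation of $K_\tau$ (theorem 2.1). For given $m$ the factor is bounded independently of the number of variables and of the coefficients.

Second, let the problem be conical and translate the lattice uniformly at random. A single pair $(B,u)$, independent of the lattice, closes on average at least $1/(244\min(m,n))$ of the gap. For every $m$ and every $n\ge3$ there is a problem in which the best basis closes at most $3/\min(m,n)$ of the average gap (theorems 3.1 and 3.2). Contrary to what [14] suggests, the good basis may have to be non-optimal.

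Third, let the problem be conical and define the lattice by a random congruence modulo a large prime. With high probability an optimal basis closes a constant fraction of the gap when $m=O(n)$, and a fraction $1-o(1)$ when $m=o(n)$. For every $m$ some basis closes $\Omega(1/\sqrt{\log(2+m/n)})$ (theorem 4.1). In the same model, with $m$ fixed, branch and bound solves the problem with high probability using polynomially many group problems, whether or not it is conical (theorem 4.2).

The relation between group problems and covering by simplices goes back to Kannan [18]; see also Aliev [1]. Our geometric estimates are related to quantitative Helly theorems, which approximate a polytope in $R^n$ by $2n$ of its inequalities. A homothety ratio $2n^2$ is proved in [2], and the optimal order for volume has recently been obtained [9]; see also [15]. The loss in those theorems grows with $n$. We need a basis and one aggregated inequality, with a loss governed by $m$. To obtain this we make the selection in the $m$-dimensional feasible region of the LP dual.

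The paper is arranged as follows. Section 2 constructs the basis and multipliers. Section 3 treats random translations. Section 4 treats random congruences and branch and bound, and section 5 concludes. Two appendices contain examples showing the limits of the results. The letter $C$ denotes absolute constants, not always the same, and $|\cdot|$ applied to a vector is the Euclidean norm.

## 2. Construction of a Strong Dual Problem

The level sets of the Lagrangian are

$$S_B(u,\tau)=\{x\in P_B: L_B(u,x)\le\tau\}\supseteq K_\tau . \tag{2.1}$$

If $\tau>\ell$ and this set is bounded, it is a simplex, and $L_B(u)\le\tau$ exactly when it meets $\Lambda$. We therefore want to make it small. The first lemma shows that any simplex cut from a corner and containing $K_\tau$ will serve.

**Lemma 2.1.** Let $B$ be a basis, let $\sigma_j>0$ for $j\notin B$, and put $T(\theta)=\{x\in P_B:\sum_{j\notin B}\sigma_js_j(x)\le\theta\}$. Suppose $\tau>\ell$ and $K_\tau\subseteq T(1)$. Then for every $\theta>1$ there is a $u\ge0$ with $S_B(u,\tau)\subseteq T(\theta)$.

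**Proof:** Let $g=\sum_{j\notin B}\sigma_js_j-1$. By Farkas' lemma,

$$-g=\delta+\mu_0(\tau-cx)+\sum_{j=1}^{n+m}\mu_js_j$$

with non-negative coefficients. For $\eta>0$ put $u_i=\mu_i/(\mu_0+\eta)$, $i\in B$. On $P_B$ we have

$$g(x)+\eta(cx-\tau)\le(\mu_0+\eta)\,(L_B(u,x)-\tau).$$

The left side is thus non-positive on $S_B(u,\tau)$. Express it in the nonbasic slacks. As $\eta\to0$ its coefficients tend to $\sigma_j$ and its constant term tends to $-1$. This gives the result for small $\eta$. ∎

The next lemma selects coordinates for a polytope. It combines John's ellipsoid [17] with the familiar exchange argument for a basis of maximum determinant, as used in [2]. The difficulty is that the center and the basis must suit each other. We therefore allow the center to move at each exchange and use the inscribed ellipsoid to limit the movement. Inequality (2.5) below is modeled on the growth inequality for self-concordant functions [22].

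**Lemma 2.2.** Let $r_0,\dots,r_N$ be affine functions on a space of dimension $d\ge1$. Suppose $Q=\{\xi:r_j(\xi)\ge0\text{ for all }j\}$ is bounded and contains a point where all $r_j$ are positive. Then there are a point of $Q$, at which the $r_j$ take positive values $\rho_j$, and a set $I\subseteq\{1,\dots,N\}$ of $d$ indices, such that the $r_i$, $i\in I$, are affine coordinates and

$$\sum_{i\in I}r_i/\rho_i\le3d\quad\text{on }Q, \tag{2.2}$$

$$\frac{r_j}{\rho_j}-1=\sum_{i\in I}g_{ji}\Big(\frac{r_i}{\rho_i}-1\Big),\qquad |g_{ji}|\le5,\qquad j=0,\dots,N. \tag{2.3}$$

**Proof:** Since $Q$ is bounded, the gradients of $r_1,\dots,r_N$ span the space. Write an ellipsoid as $\{\xi+Hz:|z|\le1\}$, with $H$ symmetric positive definite. It lies in $Q$ exactly when $|H\nabla r_j|\le r_j(\xi)$ for all $j$. For each $d$-set $I\subseteq\{1,\dots,N\}$ with independent gradients, let $\Phi(I)$ be the maximum, over ellipsoids in $Q$, of

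$$F_I(\xi,H)=\log\det H+d\log r_0(\xi)+\sum_{i\in I}\log r_i(\xi)-\log|\det(\nabla r_i)_{i\in I}| .$$

The maximum is attained by compactness. Choose $I$ to minimize $\Phi$, and let $\rho_j$ be the value of $r_j$ at the center of the maximizing ellipsoid.

An affine change of coordinates, or a positive rescaling of the $r_j$, changes all the $F_I$ by a common constant. We may therefore assume that the maximizing ellipsoid is the unit ball and that $r_j(\xi)=1+a_j\cdot\xi$, with $|a_j|\le1$. The Kuhn–Tucker conditions give weights $\omega_j\ge0$, zero unless $|a_j|=1$, with

$$\sum_j\omega_ja_ja_j^T=\mathrm{Id},\qquad \sum_j\omega_ja_j+d\,a_0+\sum_{i\in I}a_i=0. \tag{2.4}$$

Taking traces gives $\sum\omega_j=d$. Hence $\sum\omega_jr_j+d\,r_0+\sum_{i\in I}r_i$ is identically $3d$, and (2.2) follows.

We next show that every ellipsoid in $Q$ satisfies, with $t=|\xi|$,

$$\log\det H\ \le\ \sum_j\omega_j\log r_j(\xi)\ \le\ \sum_j\omega_j\,a_j\cdot\xi-t+\log(1+t). \tag{2.5}$$

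For a unit vector $a$, concavity of the logarithm gives $\log|Ha|\ge a^T(\log H)a$. Summing with weights $\omega_j$ and using $|Ha_j|\le r_j(\xi)$ proves the first inequality. The second is trivial if $t=0$. Otherwise, for $-1<y\le t$,

$$y-\log(1+y)=y^2\int_0^1\frac{\sigma\,d\sigma}{1+\sigma y}\ \ge\ \frac{y^2}{t^2}\,(t-\log(1+t)).$$

Put $y=a_j\cdot\xi$ and use $\sum\omega_j(a_j\cdot\xi)^2=t^2$.

Now write $a_j=\sum_{i\in I}g_{ji}a_i$. Take $j\ge1$ outside $I$ and $i\in I$ with $g_{ji}\ne0$. Let $I'$ result from replacing $i$ by $j$. This multiplies the absolute value of the determinant by $|g_{ji}|$. Apply (2.5), the bound $\log r_j\le\log(1+t)$, and $\log r_l\le a_l\cdot\xi$ for the other terms. By (2.4),

$$F_{I'}(\xi,H)-\Phi(I)\le-a_i\cdot\xi-t+2\log(1+t)-\log|g_{ji}|\le\log4-\log|g_{ji}| .$$

The last step uses $-a_i\cdot\xi\le1$ and $2\log(1+t)-t\le\log4-1$. Since $\Phi(I')\ge\Phi(I)$, we obtain $|g_{ji}|\le4$. The same bound is trivial for $j\in I$.

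Finally, (2.4) gives $(d+\omega_0)a_0=-\sum_{i\in I}a_i-\sum_{j\ge1}\omega_ja_j$. Hence $|g_{0i}|\le(1+4d)/d\le5$. ∎

**Theorem 2.1.** Let $\lambda=61\min(m,n)$. For every $\tau>\ell$ there are a basis $B$, multipliers $u\ge0$ and a point $x^0\in K_\tau$ such that

$$K_\tau\subseteq S_B(u,\tau)\subseteq x^0+\lambda(K_\tau-x^0). \tag{2.6}$$

**Proof:** We obtain the factors $60m+1$ and $25n$ separately.

*The factor $60m+1$.* Replace the objective by $z(x)=(cx-\ell)/(\tau-\ell)$. This only rescales the multipliers, and it makes $\ell=0$ and $\tau=1$. Let $\mathcal R$ be the set of vectors $r=(r_0,\dots,r_{n+m})$ such that

$$r_0+\sum_{j\ge1}r_js_j(x)=z(x)+1\quad\text{for all }x. \tag{2.7}$$

The gradients of the $s_j$ span $R^n$, so $\mathcal R$ is an affine space of dimension $m$. Its points with $r_1,\dots,r_{n+m}\ge0$ are the feasible solutions of the LP dual, and their objective value is $-h(r)$, where $h(r)=1-r_0$. Thus $h\ge0$ on these points, and one of them, $r^*$, has $h=0$.

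Let $Q=\{r\in\mathcal R:r\ge0\}$. Evaluating (2.7) at a point with positive slacks shows that $Q$ is bounded. Since the level sets are bounded, $z-\delta\sum s_j$ is bounded below on $P$ for some $\delta>0$. By LP duality, some $r\in\mathcal R$ then has $r_j\ge\delta$ for all $j\ge1$. A suitable convex combination with $r^*$ is strictly positive. Lemma 2.2 therefore applies to $Q$ with $d=m$. Let $B=I$ and $u_i=\rho_i$ for $i\in B$.

Put $y_0=\rho_0$ and $y_j=\rho_js_j(x)$ for $j\ge1$. Substitute (2.3) in (2.7) and compare coefficients. This gives

$$\sum_{j\ge0}y_j=z(x)+1,\qquad y_i=-\sum_{j\notin B}g_{ji}y_j\quad(i\in B), \tag{2.8}$$

where in this part of the proof sums over $j\notin B$ include $j=0$. Every slack is an affine function of the $n$ slacks outside $B$, so $B$ is a basis. Also $L_B(u,x)=\sum_{j\notin B}y_j-1$. On $S=S_B(u,1)$ the $y_j$, $j\notin B$, are therefore non-negative with sum at most 2. By (2.8),

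$$|y_i|\le10\quad(i\in B),\qquad z\le1+10m\qquad\text{on }S. \tag{2.9}$$

To find $x^0$, minimize $z$ over the points of $P$ with $y_i\ge1/(6m)$ for all $i\in B$. The dual of this LP maximizes

$$\frac1{6m}\sum_{i\in B}\frac{r_i}{\rho_i}-h(r)$$

over the dual feasible $r$ described above. If $h(r)\le1$, then $r\in Q$, and the value is at most $1/2$ by (2.2). If $h=h(r)>1$, apply (2.2) to $r/h+(1-1/h)r^*\in Q$. This gives $\sum_{i\in B}r_i/\rho_i\le3mh$, so the value is negative. The LP therefore has a solution $x^0$ with $z(x^0)\le1/2$.

Let $\theta=1/(60m+1)$ and $x\in S$. At $(1-\theta)x^0+\theta x$ the nonbasic slacks are non-negative, and (2.9) gives

$$y_i\ge\frac{1-\theta}{6m}-10\theta=0\quad(i\in B),\qquad z\le\frac12+\theta(1+10m)\le1 .$$

This point lies in $K_\tau$, which proves (2.6) with the factor $60m+1$.

*The factor $25n$.* Apply lemma 2.2 to $Q=K_\tau$, with $r_0=\tau-cx$ and $r_j=s_j$. Let $x^0$ be the point it provides, let $B$ be the complement of $I$, and put $y_j=s_j/\rho_j$. By (2.2) and lemma 2.1 there is a $u$ such that $\sum_{j\in I}y_j\le4n$ on $S_B(u,\tau)$. Hence $\sum_{j\in I}|y_j-1|\le5n$ there. By (2.3), every point with $\sum_{j\in I}|y_j-1|\le1/5$ lies in $K_\tau$. ∎

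Theorem 2.1 involves no probabilistic assumption. One shortest route computation either proves $v>\tau$ or returns a lattice point in a $\lambda$-fold dilation of $K_\tau$ about one of its points. This is an alternative of the kind used in approximate integer programming [12]. In the first construction the multipliers come from an interior solution of the LP dual.

For rational data, $B$ and $u$ can be found in polynomial time at the price of a larger constant in $\lambda$. Each $\Phi(I)$ is the value of a concave maximization problem and can be computed within $0.01$ by the ellipsoid method. Make single exchanges as long as the computed value falls by at least $0.1$. The range of $\Phi$ has polynomial length, so there are polynomially many exchanges. At the end, the proof of lemma 2.2 holds with 6 in place of 5. By (2.4) and (2.5), $F_I-\Phi(I)\le-t+\log(1+t)$. The center of a $0.01$-optimal ellipsoid therefore has $t<1/2$ and gives every $\rho_j$ within a factor of two. Using these values changes only the constants above.

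## 3. Average Strength at a Degenerate Vertex

In this section the problem is conical, so that $K_\tau=\tau K_1$ and $S_B(u,\tau)=\tau S_B(u,1)$ for $\tau>0$. Let $\Lambda_0$ be any lattice, and let $\Lambda=\Lambda_0+t$ with $t$ uniform on the torus $R^n/\Lambda_0$. Equivalently, the lattice is fixed and the fractional part of the LP vertex is uniform. The gap is measured from that vertex.

Fix $B$, $u$ and $x^0$ from theorem 2.1 with $\tau=1$. They depend on neither $\Lambda_0$ nor $t$. Write $S=S_B(u,1)$, write $L(t)$ for $L_B(u)$, and put $\bar L=\sup_tL(t)$. Since $S$ is a full-dimensional simplex with a vertex at the origin, $L(t)\ge0$ and $0<\bar L<\infty$.

We use the inequality of Macbeath and Kneser [19]: non-empty compact subsets of a torus with uniform probability measure $\mu$ satisfy

$$\mu(A+A')\ge\min\{1,\mu(A)+\mu(A')\}.$$

**Theorem 3.1.** For a conical problem, $v(t)\le\lambda\bar L$ for every $t$, and

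$$\Pr[L(t)\ge\bar L/k]\ge1-1/k\qquad(k=2,3,\dots).$$

Consequently $w_B\ge v/(k\lambda)$ with probability at least $1-1/k$. Both $\mathrm E[L]/\mathrm E[v]$ and $\mathrm E[L/v]$ are at least $1/(244\min(m,n))$.

**Proof:** By (2.6), $S+(\lambda-1)x^0\subseteq\lambda K_1$. Put $p=\bar L(\lambda-1)x^0$, and let $x$ minimize the Lagrangian over $P_B\cap(\Lambda-p)$. Then $x\in\bar LS$ by the definition of $\bar L$. Hence $x+p\in\Lambda\cap\lambda\bar LK_1$, which proves $v(t)\le\lambda\bar L$.

Next let $0<\theta<\bar L/k$, and let $A$ be the image of $\theta S$ in the torus. Then $A=\{t:L(t)\le\theta\}$. By convexity, the $k$-fold sum of $A$ is the image of $k\theta S$. This is a proper compact subset of the torus because $k\theta<\bar L$, so its measure is less than 1. The inequality above gives $\mu(A)<1/k$. Letting $\theta$ increase to $\bar L/k$ proves the probability bound.

With $k=2$ we get $\mathrm E[L]\ge\bar L/4$. Together with $v\le\lambda\bar L$ this gives the last assertion. ∎

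The proof also supplies a primal solution. The point $x+p$ is feasible, comes from one shortest route problem, and costs at most $4\lambda\,\mathrm E[v]$.

The order of the bound cannot be improved, even if the basis and multipliers are chosen after $t$ is known. It follows that the order of $\lambda$ in theorem 2.1 is also best possible.

**Theorem 3.2.** For all $m\ge1$ and $n\ge3$ there is a conical problem with integer data and $\Lambda_0=Z^n$ for which

$$\mathrm E\big[\max_Bw_B\big]\le\frac3{\min(m,n)}\,\mathrm E[v].$$

**Proof:** Let $k=\min(m,n-2)$ and $M=6n$. With variables $z,y_0,\dots,y_{n-2}$, minimize $\sum y_i$ subject to

$$y_i\ge Mz,\quad y_i\ge-Mz\quad(0\le i\le k),\qquad y_i\ge0\quad(i>k).$$

There are $n+k$ constraints. Repeat one of them until there are $n+m$. Let $\zeta\in[0,1)$ be the fractional part prescribed for $z$. Then $v\ge(k+1)M\min(\zeta,1-\zeta)$, so $\mathrm E[v]\ge(k+1)M/4$.

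A corner retains $n$ independent constraints, and each of the $n-1$ variables $y_i$ must occur in one of them. Thus one $y_i$ occurs twice and the others occur once. Take two points of $P_B\cap\Lambda$, one with $z=\zeta$ and one with $z=\zeta-1$, in each case with all $y_i$ as small as possible. Let $\bar x$ be their average with weights $1-\zeta$ and $\zeta$.

At $\bar x$ we have $z=0$. Each variable that occurs once lies in $[0,1]$, and the remaining one lies in $[0,\,2M\zeta(1-\zeta)+1]$. Hence $\bar x\in P$, and for every $u\ge0$,

$$L_B(u)\le L_B(u,\bar x)\le c\bar x\le2M\zeta(1-\zeta)+n .$$

The right side does not depend on $B$, and its mean is $M/2$. The ratio of the means is therefore at most $2/(k+1)\le3/\min(m,n)$. ∎

Appendix A shows that theorem 3.1 fails if the multipliers are set to zero, and also if the basis is required to be optimal.

## 4. Random Congruences and Use of the Dual in Branch and Bound

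The example in theorem 3.2 has a lattice that is coarse in one direction and fine in all others. For a typical group, the relevant quantity is the volume of the simplex (2.1). For a suitable absolute constant $C$, put

$$\kappa=\min\left\{C^m\binom{n+m}{m}^{1/2},\ \big(C\log(2+m/n)\big)^{n/2}\right\},\qquad \kappa'=C^m\binom{n+m}{m}^{3/2}.$$

The first estimate below uses the maximum entropy approach to volume of Barvinok and Rudelson [5]. The last uses the Cauchy–Binet expansion of John's decomposition, as in [23]. It also uses the theorem of Carl–Pajor and Gluskin (see [4]): if $a_1,\dots,a_N$ lie in the unit ball of $R^n$ and $N\ge n$, then

$$\operatorname{vol}\{x:|a_j\cdot x|\le1\text{ for all }j\}\ge\big(C(1+\log(N/n))\big)^{-n/2}. \tag{4.1}$$

**Lemma 4.1.** For every $\tau>\ell$ there are $B$ and $u\ge0$ with $\operatorname{vol}S_B(u,\tau)\le\kappa\operatorname{vol}K_\tau$. If the problem is conical, $B$ can be chosen LP optimal with $\kappa'$ in place of $\kappa$.

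**Proof:** Write $K=K_\tau$, $s_0=\tau-cx$ and $N=n+m+1$. By lemma 2.1 with $\theta=2^{1/n}$, it suffices to find a simplex $T\supseteq K$ of suitable volume that is cut from a corner.

*The first bound in $\kappa$.* Let $\bar x$ maximize $\prod_{j\ge0}s_j$ on $K$, and put $y_j=s_j/s_j(\bar x)$. Stationarity gives $\sum_{j\ge0}y_j=N$ identically. The map $x\mapsto y$ identifies $R^n$ with $\{y\in R^N:\Gamma y=\Gamma\mathbf 1\}$. Here $\Gamma$ has $m+1$ orthonormal rows, and we may take the first to be $\mathbf 1/\sqrt N$. We measure volumes in this affine space.

Let $Y$ have independent exponential coordinates of mean 1. Then $\Gamma Y$ has mean $\Gamma\mathbf 1$, identity covariance, and a log-concave density $f$ with $f(\Gamma\mathbf 1)=e^{-N}\operatorname{vol}K$. By Jensen's inequality, and because the Gaussian has the largest entropy for a given covariance,

$$\log f(\Gamma\mathbf 1)\ge\mathrm E\log f(\Gamma Y)\ge-\tfrac{m+1}2\log(2\pi e).$$

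For an $m$-set $B$, let $\Delta_B$ be the absolute determinant of the columns of $\Gamma$ indexed by $B\cup\{0\}$. If $\Delta_B>0$, then $B$ is a basis, and projection onto the other $n$ coordinates multiplies volumes by $\Delta_B$. Let $T$ be the simplex on which these $n$ coordinates are non-negative with sum at most $N$. It contains $K$ and has volume $N^n/(n!\,\Delta_B)$. Since $N^ne^{-N}/n!\le(2\pi n)^{-1/2}$ and $N/n\le m+2$,

$$\frac{\operatorname{vol}T}{\operatorname{vol}K}\le\frac{C^m}{\sqrt N\,\Delta_B}. \tag{4.2}$$

By Cauchy–Binet, $\sum_B\Delta_B^2$ is the squared length of column 0, which is at least $1/N$. Some $B$ therefore has $\sqrt N\Delta_B\ge\binom{n+m}m^{-1/2}$, as required.

*The bound $\kappa'$.* In a conical problem $y_1,\dots,y_{n+m}$ are linear. Their sum $N-y_0$ is then a positive multiple of $cx$. We may take the last $m$ rows of $\Gamma$ to be $(0,G)$, where $\sum_{j\ge1}y_jG_j=0$ expresses the linear relations among these $y_j$. Then $\sum G_j=0$ and $\sqrt N\Delta_B=|\det G_B|$.

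The origin is interior to the convex hull of the columns $G_j$. Triangulate the boundary of this hull using its vertices. If $B$ indexes a simplex of the triangulation, there is a vector $p$ with $1-p\cdot G_j\ge0$ for all $j$, with equality on $B$. Since $\sum_{j\ge1}y_j=\sum_{j\ge1}(1-p\cdot G_j)y_j$, the basis $B$ is LP optimal.

The numbers $|\det G_B|/m!$ for these bases add up to the volume of the hull. That volume is at least $|\det G_{B'}|/m!$ for the basis $B'$ found in the first part. One of the optimal bases therefore has $|\det G_B|\ge\binom{n+m}m^{-3/2}$. Now apply (4.2).

*The second bound in $\kappa$.* Choose coordinates in which the largest ellipsoid in $K$ is the unit ball. Normalize the slacks to $y_j=1+a_j\cdot x$, $j\ge0$, so that $|a_j|\le1$. By (4.1),

$$\operatorname{vol}K\ge\big(C\log(2+m/n)\big)^{-n/2}.$$

It remains to find $T$ with volume at most $C^n$.

John's theorem gives weights $\omega_j\ge0$, supported on the unit vectors among the $a_j$, with $\sum\omega_ja_ja_j^T=\mathrm{Id}$, $\sum\omega_ja_j=0$ and $\sum\omega_j=n$. If $\omega_0>0$, apply Cauchy–Schwarz to $\sum_{j\ge1}\omega_j\,a_j\cdot a_0=-\omega_0$. This gives $\omega_0^2\le(n-\omega_0)(1-\omega_0)$. In every case, therefore, $1-\omega_0\ge1/(n+1)$.

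For an $n$-set $J\subseteq\{1,\dots,n+m\}$ put

$$\omega_J=\prod_{j\in J}\omega_j,\qquad\delta_J=|\det(a_j)_{j\in J}|,\qquad M_J=\max_K\prod_{j\in J}y_j,$$

and let $x_J$ attain $M_J$. By Cauchy–Binet, $\sum_J\omega_J\delta_J^2=1-\omega_0$. Also $\sum_J\omega_J\le n^n/n!\le e^n$. Hölder's inequality then gives

$$\sum_J\omega_J\delta_J^3\ge(n+1)^{-3/2}e^{-n/2}. \tag{4.3}$$

For $x\in K$, the matrix $\sum\omega_jy_j(x)a_ja_j^T$ is positive semidefinite with trace $n$. Its determinant is at most 1, so $\sum_J\omega_J\delta_J^2\prod_{j\in J}y_j(x)\le1$. The product $\prod_{j\in J}y_j$ is at least $2^{-n}M_J$ on $(x_J+K)/2$, so its mean over $K$ is at least $4^{-n}M_J$. Averaging over $K$ gives

$$\sum_J\omega_J\delta_J^2M_J\le4^n. \tag{4.4}$$

By (4.3) and (4.4), some $J$ has $\delta_J>0$ and $M_J/\delta_J\le C^n$. Optimality of $x_J$ implies that $\sum_{j\in J}y_j/y_j(x_J)\le n$ on $K$. This inequality cuts from the corner $\{y_j\ge0,\ j\in J\}$ a simplex of volume $n^nM_J/(n!\,\delta_J)\le(eC)^n$. ∎

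We now define the random group. Let $n\ge2$, let $q$ be prime, and choose $\alpha\in Z_q^n$ and $\beta\in Z_q$ independently and uniformly. Put

$$\Lambda=q^{-1/n}\{x\in Z^n:\ \alpha\cdot x\equiv\beta\pmod q\}. \tag{4.5}$$

The event $\alpha=0$ has vanishing probability and may be ignored. In a conical problem the scale factor does not affect (1.3). In general it amounts to multiplying the right hand sides by $q^{1/n}$. Probabilities in this model are stated for $q\to\infty$ with the LP data fixed.

Let $T$ be a convex body. For large $q$ the integer points of $q^{1/n}T$ are distinct modulo $q$. Each satisfies the congruence with probability $1/q$, and these events are pairwise independent. The number of points in $T\cap\Lambda$ thus has mean $\operatorname{vol}T+o(1)$ and variance at most its mean. By the inequalities of Markov and Chebyshev,

$$\Pr[\#(T\cap\Lambda)\ge k]\le\frac{\operatorname{vol}T}k+o(1),\qquad\Pr[T\cap\Lambda=\emptyset]\le\frac1{\operatorname{vol}T}+o(1). \tag{4.6}$$

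**Theorem 4.1.** Let the problem be conical, with $n\ge2$ and $\Lambda$ given by (4.5). There are $B$ and $u$, depending only on the LP data, such that for every $\varepsilon>0$

$$\Pr\big[L_B(u)\ge(\varepsilon^2/\kappa)^{1/n}\,v\big]\ge1-2\varepsilon-o(1).$$

The same holds for an LP optimal basis with $\kappa'$ in place of $\kappa$.

**Proof:** Scale the objective so that $\operatorname{vol}K_1=1$, and take $B$ and $u$ from lemma 4.1 with $\tau=1$. The body $\varepsilon^{-1/n}K_1$ has volume $1/\varepsilon$. By (4.6), $v\le\varepsilon^{-1/n}$ except with probability $\varepsilon+o(1)$. The simplex $(\varepsilon/\kappa)^{1/n}S_B(u,1)$ has volume at most $\varepsilon$. Hence $L_B(u)>(\varepsilon/\kappa)^{1/n}$ except with probability $\varepsilon+o(1)$. The argument for $\kappa'$ is identical. ∎

Take $\varepsilon=1/n$ and use $\binom{n+m}m\le(e(1+n/m))^m$. With probability at least $1-2/n-o(1)$, an optimal basis closes a fraction

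$$\exp\Big(-C\,\frac mn\log\Big(2+\frac nm\Big)\Big)$$

or more of the gap. This tends to 1 when $m=o(n)$ and is bounded away from 0 when $m=O(n)$. In this model and range, the observation of [14] is therefore true for all constraints and costs, provided the optimal basis is suitably chosen.

For unrestricted $m$, the second bound in $\kappa$ gives a fraction at least $1/(C\sqrt{\log(2+m/n)})$. Appendix B gives matching examples.

The remaining gap can be filled by branch and bound with a single fixed $u$, using Lawler's partition scheme [20]. Fix a level $\tau$. A node consists of bounds on the nonbasic slacks. At each node, minimize $L_B(u,x)$ over the points of $P_B\cap\Lambda$ that satisfy the bounds. This is a group problem with bounded variables.

If the minimum exceeds $\tau$, fathom the node. Otherwise record the minimizer $x$ and divide the other points of the node among $2n$ new nodes. The division is by the first nonbasic slack that differs from its value at $x$, and by the sign of the difference. At the end, return the best feasible point recorded.

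**Theorem 4.2.** Consider any problem (1.1), not necessarily conical, with $n\ge2$ and $\Lambda$ given by (4.5). For every $\varepsilon\in(0,1)$ there are $\tau$, $B$ and $u$, depending only on $\varepsilon$ and the LP data, with the following property. With probability at least $1-2\varepsilon-o(1)$, the search finds and certifies an optimum, or proves infeasibility, in at most $1+2n\kappa/\varepsilon^2$ nodes.

**Proof:** If $\operatorname{vol}P>1/\varepsilon$, choose $\tau$ with $\operatorname{vol}K_\tau=1/\varepsilon$. Otherwise $P$ is bounded, and we choose $\tau$ with $K_\tau=P$. Take $B$ and $u$ from lemma 4.1.

The search records each point of $S_B(u,\tau)\cap\Lambda$ once and creates $2n$ nodes for it. By (4.6) there are at most $\kappa/\varepsilon^2$ such points, except with probability $\varepsilon+o(1)$. They include all of $K_\tau\cap\Lambda$. The search therefore solves the problem if $K_\tau=P$ or if $K_\tau$ meets $\Lambda$. By (4.6), one of these holds except with probability $\varepsilon+o(1)$. ∎

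For fixed $m$ and $\varepsilon$ this is $O(n^{1+m/2})$ nodes, whatever the coefficients. The work at a node still depends on the order of the group.

## 5. Conclusions

At a degenerate vertex, Gomory's bound can close an arbitrarily small part of the gap. We have shown that Lagrange multipliers restore a guarantee. Under random translation of an arbitrary lattice, the best possible guarantee has order $1/\min(m,n)$. Under a random congruence, the dual is asymptotically exact when $m=o(n)$ and loses at most a factor $O(\sqrt{\log(2+m/n)})$ in general.

These ratio bounds concern conical problems and hold on average or with high probability. We do not claim them for each individual right hand side. Only theorem 2.1 holds without any such restriction.

Two questions remain. The first is the average strength, under random translation, of the intersection of all corner polyhedra [7]. Theorem 3.1 gives a lower bound for it, but the argument of theorem 3.2 applies to one basis at a time. The second is whether the exchange procedure of section 2 selects useful bases in practice. We have not tried to optimize its constants.

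## Appendix A

### The Need for Multipliers and for Non-Optimal Bases

**Lemma A.1.** For every $\delta>0$ there is a conical problem with integer data, $m=1$ and $n=3$, for which $\mathrm E[\max_BL_B(0)]\le\delta\,\mathrm E[v]$ under random translation of $Z^3$. For the same problem, $\max_BL_B(0)/v\to0$ in probability in the model (4.5).

**Proof:** With variables $y,p,z$ and a large integer $M$, minimize $y$ subject to $y\ge\pm p$ and $y\ge\pm(Mz-p)$. Feasible points have $2y\ge M|z|$, so $\mathrm E[v]\ge M/8$.

A corner omits one of the four constraints. One of the forms $p$ and $Mz-p$ is then constrained on one side only. Choose $z$ of large absolute value and suitable sign, and choose $p$ so that the other form has absolute value at most $1/2$. Every $y\ge1/2$ now satisfies the three retained constraints. Hence $0\le L_B(0)\le3/2$ for all $B$ and all translations.

For the second assertion, $S_B(0,\theta)$ has infinite volume for every $\theta>0$, whereas $\operatorname{vol}K_\theta\to0$ as $\theta\to0$. Apply (4.6) to $K_\theta$ and to large bounded parts of $S_B(0,\theta)$. ∎

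**Lemma A.2.** There are conical problems with rational data, $m=2$ and arbitrarily large $n$, such that under random translation of $Z^n$ we have $\mathrm E[v]\ge1/4$, while $w_B\le C/n$ for every translation and every LP optimal basis.

**Proof:** Let $N\ge20$ be a multiple of 4, and let $n=N-2$. Choose rational unit vectors $G_1,\dots,G_N$ in the plane, with $G_{j+N/2}=-G_j$ and with the argument of $G_j$ within $1/N$ of $2\pi j/N$. Indices are read modulo $N$. On the space $V=\{s\in R^N:\sum s_jG_j=0\}$, minimize $\sum s_j$ subject to $s\ge0$.

Let $\chi(s)=\sum(-1)^js_j$. Choose a rational basis $e_1,\dots,e_n$ of $V$ with $\chi(e_1)=1$, with $\chi(e_l)=0$ for $l\ge2$, and with $\sum_{l\ge2}|e_l|\le N^{-2}$. The variables $x$ are the coordinates in this basis. Since $|x_1|=|\chi(s)|\le\sum s_j$ on $P$, we have $\mathrm E[v]\ge1/4$.

On $V$ the Lagrangian equals $\sum_{j\notin B}r_js_j$, where $r_j=1+p\cdot G_j$ and $p$ is determined by $r_i=u_i$ for $i\in B$. Taking $u=0$ shows that the optimal bases are the pairs $\{i,i+1\}$. If some $r_j$ is negative, then $L_B(u)=-\infty$. Otherwise $r_j+r_{j+N/2}=2$ gives $r_j\le2$. It therefore suffices to find a point of $P_B\cap\Lambda$ with $\sum_{j\notin B}s_j\le C/N$.

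Let $B=\{i,i+1\}$ and $j=i+N/4$. Then $G_j=bG_{i+1}-aG_i$, where $a>0$ and

$$b=\frac{\sin\angle(G_i,G_j)}{\sin\angle(G_i,G_{i+1})}\ge\frac N{10}.$$

Let $g$ have entries $g_j=1$, $g_i=a$, $g_{i+1}=-b$, and zeros elsewhere. It is an edge direction of $P_B$, and $|\chi(g)|\ge N/10-1$.

Start at the point with all slacks equal to $N^{-2}$. Add at most $10/(N-10)$ times $g$ to give $x_1$ its prescribed fractional part. Then adjust each of $x_2,\dots,x_n$ by at most 1, which changes every slack by at most $N^{-2}$. The resulting point is in $P_B\cap\Lambda$, and its nonbasic slacks sum to at most $10/(N-10)+2/N$. ∎

By theorem 3.1, these same problems have a basis that closes at least $1/488$ of the average gap. For large $n$ that basis is not optimal.

## Appendix B

### Sharpness of the Logarithmic Factor

**Theorem B.1.** Let $k\ge1$, $p\ge2$, $n=kp+1$ and $m=5^kn$. There is a conical problem for which, in the model (4.5),

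$$\Pr\Big[\max_Bw_B\le\frac{C\,v}{\sqrt{\log(2+m/n)}}\Big]\ge1-2^{1-n}-o(1).$$

**Proof:** Let $\mathcal N$ be a $\tfrac12$-net of the unit sphere in $R^k$ with at most $5^k$ points. With variables $y\in R$ and $z^1,\dots,z^p\in R^k$, minimize $y$ subject to

$$y-a\cdot z^l\ge0\qquad(a\in\mathcal N,\ l=1,\dots,p).$$

Repeat constraints until there are $n+m$. Every slack has a gradient of length $\sqrt2$. Feasible points satisfy $|z^l|\le2y$, so $\operatorname{vol}K_1\le(C/\sqrt k)^n$. By (4.6), $v\ge\sqrt k/(2C)$ except with probability $2^{-n}+o(1)$. Since $\log(2+m/n)\le2k$, it remains to bound all the $w_B$ by a constant.

The set $\Lambda$ is a translate of a lattice $\Lambda_0$ whose dual lattice is

$$q^{1/n-1}\{\xi\in Z^n:\xi\equiv j\alpha\pmod q\text{ for some }j\}.$$

A given $\xi\not\equiv0$ satisfies this condition with probability at most $q^{1-n}$. The dual lattice therefore has a non-zero vector of length at most $R$ with probability at most the volume of the ball of radius $R$, plus $o(1)$. Choose $R$ to be a small constant times $\sqrt n$, so that this volume is at most $2^{-n}$. Assume from now on that there is no such vector, and put $h=\sqrt{6n}/R$. This is an absolute constant.

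Fix any basis $B$, and let $\Omega=\{x:|s_j(x)|<h/4,\ j\notin B\}$. We show that every translate of $2\Omega$ meets $\Lambda$, adapting the eigenvalue covering argument of Navon and Samorodnitsky [21].

Let $\nu$ be the first Dirichlet eigenvalue of $\Omega$, and let $\varphi\ge0$ be its eigenfunction, extended by zero. In the Rayleigh quotient of the test function $\prod_{j\notin B}\cos(2\pi s_j/h)$ the cross terms integrate to zero. This gives

$$\nu\le2n(2\pi/h)^2=4\pi^2R^2/3 .$$

Let $F$ be the sum of the translates of $\varphi$ by $\Lambda_0$. Test the eigenvalue equation against $\min(F,\varphi/\eta)$, discard the non-negative gradient term from the region $F\ge\varphi/\eta$, and let $\eta\to0$. The result is $\int\nabla\varphi\cdot\nabla F\le\nu\int\varphi F$. On the torus $R^n/\Lambda_0$ this reads $\mathrm E|\nabla F|^2\le\nu\,\mathrm E[F^2]$.

By Parseval's identity and the assumption on the dual lattice, $\mathrm E|\nabla F|^2\ge4\pi^2R^2\operatorname{Var}F$. Hence $(\mathrm EF)^2\ge\frac23\mathrm E[F^2]$. By Cauchy–Schwarz, the image of $\Omega$ in the torus has measure at least $2/3$. The sum of this image with itself is then the whole torus, which proves the claim.

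Let $\bar x$ be the point with $y=h$ and all $z^l=0$. Every slack equals $h$ there. Consider the $2^n$ boxes in which each nonbasic slack ranges over either $(0,h)$ or $(h,2h)$. Each is a translate of $2\Omega$ inside $P_B$, so each meets $\Lambda$. For any $u\ge0$, the affine function $L_B(u,\cdot)$ is at most $L_B(u,\bar x)\le h$ throughout one of these boxes. Thus $w_B\le h$ for every $B$. ∎

## References

1. I. Aliev, "On the Lattice Programming Gap of the Group Problems", arXiv:1404.6967.
2. V. H. Almendra-Hernández, G. Ambrus and M. Kendall, "Quantitative Helly-Type Theorems via Sparse Approximation", *Discrete Comput. Geom.*, 70 (2023), 1707–1714.
3. G. Averkov, A. Basu and J. Paat, "Approximation of Corner Polyhedra with Families of Intersection Cuts", arXiv:1705.02015.
4. K. Ball and A. Pajor, "Convex Bodies with Few Faces", *Proc. Amer. Math. Soc.*, 110 (1990), 225–231.
5. A. Barvinok and M. Rudelson, "A Quick Estimate for the Volume of a Polyhedron", arXiv:2112.06322.
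6. A. Basu, G. Cornuéjols and M. Molinaro, "A Probabilistic Analysis of the Strength of the Split and Triangle Closures", *Proceedings of IPCO* (2011).
7. D. E. Bell and M. L. Fisher, "Improved Integer Programming Bounds Using Intersections of Corner Polyhedra", *Mathematical Programming*, 8 (1975), 345–368.
8. D. E. Bell and J. F. Shapiro, "A Convergent Duality Theory for Integer Programming", *Operations Research*, 25 (1977), 419–434.
9. "Beyond Solution Scores: Formally Verified Mathematics from Records of Unsuccessful AI Searches", arXiv:2612.35106.
10. S. Borst, D. Dadush, S. Huiberts and S. Tiwari, "On the Integrality Gap of Binary Integer Programs with Gaussian Data", arXiv:2012.08346.
11. G. Cornuéjols, C. Michini and G. Nannicini, "How Tight Is the Corner Relaxation? Insights Gained from the Stable Set Problem", *Discrete Optimization*, 9 (2012), 109–121.
12. D. Dadush, F. Eisenbrand and T. Rothvoss, "From Approximate to Exact Integer Programming", arXiv:2211.03859.
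13. M. Fischetti and M. Monaci, "How Tight Is the Corner Relaxation?", *Discrete Optimization*, 5 (2008), 262–269.
14. M. L. Fisher and J. F. Shapiro, "Constructive Duality in Integer Programming", Working Paper OR 008-72, M.I.T. Operations Research Center, April 1972.
15. O. Friedland, "Variational Sparsification, Functional Helly Theorems, and Distance to the Cube", arXiv:2610.36917.
16. R. E. Gomory, "On the Relation Between Integer and Non-Integer Solutions to Linear Programs", *Proc. Nat. Acad. Sci.*, 53 (1965), 260–265.
17. F. John, "Extremum Problems with Inequalities as Subsidiary Conditions", *Studies and Essays Presented to R. Courant*, Interscience (1948), 187–204.
18. R. Kannan, "Lattice Translates of a Polytope and the Frobenius Problem", *Combinatorica*, 12 (1992), 161–177.
19. M. Kneser, "Summenmengen in lokalkompakten abelschen Gruppen", *Math. Z.*, 66 (1956), 88–110.
20. E. L. Lawler, "A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem", *Management Science*, 18 (1972), 401–405.
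21. M. Navon and A. Samorodnitsky, "Linear Programming Bounds for Codes via a Covering Argument", *Discrete Comput. Geom.*, 41 (2009), 199–207.
22. Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM (1994).
23. A. Pełczyński and S. J. Szarek, "On Parallelepipeds of Minimal Volume Containing a Convex Symmetric Body in $R^n$", *Math. Proc. Cambridge Philos. Soc.*, 109 (1991), 125–148.
24. J. F. Shapiro, "Generalized Lagrange Multipliers in Integer Programming", *Operations Research*, 19 (1971), 68–76.
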